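\documentclass[3p,authoryear,fleqn]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{The Sharp Exponential Rate of the Model Mismatch That Feedback Can Tolerate in a Chain of Integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Disturbance estimation and compensation have been extended to model mismatches that satisfy no matching condition. This work determines how far such results can be improved when the model is a continuous-time chain of $n$ unit-gain integrators and the mismatch is measured in the Euclidean norm. Let $\kappa=e^{2G/\pi}\approx1.79$, where $G$ is Catalan's constant. For all sufficiently large $n$, every deterministic causal controller has an unbounded trajectory for some smooth, time-invariant mismatch with Lipschitz constant at most $\kappa^{-n}e^{5n^{0.9}}$. This holds even if the state and the current disturbance are known exactly and the input is unconstrained. With the full state measured, a controller based on an extended state observer tolerates $\kappa^{-n}$ up to a polynomial factor, so the rate is sharp. In contrast, unknown linear mismatches can be handled up to size of order $1/n$. When only the first state is measured, the sharp rate for linear time-invariant controllers is shown to be $\kappa^{-2n}$.
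\end{abstract}

\begin{keyword}
Fundamental limitations, unmatched uncertainty, extended state observer, disturbance compensation, capability of feedback, chain of integrators
\end{keyword}

\end{frontmatter}

\section{Introduction}

A controller that estimates and cancels its own modeling error can be designed from a rough model. How rough the model may be is usually answered by a sufficient condition, which does not reveal whether a better observer, an adaptive law or a different controller would tolerate much more. Settling this requires a bound that applies to all controllers.

The extended state observer (ESO) treats the model mismatch as an additional state \citep{Han2009}. \citet{Hu2018} combined it with a least-squares control law and allowed the mismatch to be unmatched and to depend on both the state and the input. Their Theorem 2 concerns mismatches of linear growth with bounded derivatives, and imposes a matrix inequality on the growth constants. They suggest that a higher-order ESO might relax this condition. An exact condition is available for an uncertain input gain under a conventional ESO design \citep{Chen2020}, but it constrains only that design.

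Robust control gives complete answers for other formulations. Triangular mismatches with any known linear growth constant can be dominated by high gain \citep{Qian2002}. For norm-bounded mismatches, quadratic stabilization by linear feedback reduces to an $H_\infty$ problem \citep{Khargonekar1990}, and for unstructured dynamic uncertainty the limits extend to nonlinear controllers \citep{Poolla1987}. These converse results do not cover a fixed, memoryless function of the state, which a controller can learn.

Learning does help when that function is linear. A compact family of controllable linear plants with measured state can be stabilized by one switching controller \citep{Fu1986}; see \citet{Shakouri2026} for a recent discrete-time treatment. A chain of $n$ integrators is at distance $\sin(\pi/(n+1))$ from uncontrollability \citep[Lemma B.1]{Tsiamis2021}, so every smaller ball of linear mismatches can be tolerated. \citet{Tsiamis2022} proved exponential lower bounds on sample complexity and regret for related chains. Those bounds concern the cost of learning and leave eventual stabilization possible.

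Limits for unknown Lipschitz functions were initiated by \citet{Xie2000}, who found the critical constant $3/2+\sqrt2$ for scalar discrete-time plants. Later work treats higher-order \citep{Zhang2002} and vector-valued plants \citep{Liu2026}. In these problems the uncertainty is matched, and the obstruction is the one-step delay before its value is observed. That delay is absent in continuous time.

This work shows that an exponentially small limit holds even without delay or noise. For a chain of $n$ unit-gain integrators with measured state, the largest Euclidean Lipschitz constant that a deterministic causal controller can tolerate is
\begin{equation}
\ell_n^{*}=\exp\Big(-\frac{2G}{\pi}\,n+O(n^{0.9})\Big)\quad\text{as }n\to\infty.\label{eq:main}
\end{equation}
The main contribution is the impossibility half of \eqref{eq:main}, which is Theorem \ref{thm:main}. To our knowledge, the best earlier bound for this class that applies to all controllers is the one of order $1/n$ given by loss of stabilizability. Theorem \ref{thm:eso} shows that a suitable tuning of the controller of \citet{Hu2018} attains the rate in \eqref{eq:main}. Theorem \ref{thm:lti} adds explicit bounds for linear time-invariant (LTI) controllers, and shows that their exponent doubles if only the first state is measured.

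Two ingredients have clear precedents. Defining the plant progressively on regions not yet visited is the method of \citet{Xie2000}. The rate $2G/\pi$ is the growth rate of Butterworth polynomials, and it also governs the largest of the sharp constants in the half-line derivative inequalities of \citet{Kalyabin2004}. The new step is a time-invariant mismatch that exploits this amplification repeatedly, however quickly or slowly the controller explores.

\textit{Notation.} Vectors and matrices are bold, $\e_j$ is the $j$th unit vector, and $\ii$ is the imaginary unit. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $(\mathbf a,\mathbf b)$ is a stacked vector. Catalan's constant is $G=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$, and $\kappa:=e^{2G/\pi}$, so that $\ln\kappa=0.5831\ldots$.

\section{Problem formulation}

Consider the system
\begin{equation}
\dot\x=\A\x+\B u+\w(t,\x,u),\qquad \y=\CC\x+\vv(t,\x,u),\qquad t\ge0,\label{eq:plant}
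\end{equation}
where $\x\in\mathbb R^n$, $u\in\mathbb R$, $\A\x=(x_2,\dots,x_n,0)$ and $\B=\e_n$. Write $\z=(\x,u)$. The aim is to keep $\x$ bounded, which is equivalent to tracking a bounded reference with bounded error. There are two cases: i) \textit{the full state is measured}, $\CC=\I$, and ii) \textit{only the first state is measured}, $\CC=\e_1^\top$.

The positive result is proved for a large class of mismatches and the main negative result for a small one.
\begin{itemize}
\item $\W(\ell)$ contains the continuous pairs $(\w,\vv)$, locally Lipschitz in $\z$, with $\|(\w,\vv)\|\le c+\ell\|\z\|$ for some constant $c\ge0$.
\item $\W_0(\ell)\subset\W(\ell)$ contains those for which $\vv=\mathbf0$ and $\w=\w(\x)$ is a $C^\infty$ function of the state alone, with $\w(\mathbf0)=\mathbf0$ and $\|\partial\w/\partial\x\|\le\ell$ everywhere.
\end{itemize}
Members of $\W_0(\ell)$ satisfy condition 1) of Theorem 2 in \citet{Hu2018}, with $l_\w^\x=l_{\partial\w}^\x=\ell$ and all other constants zero.

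Fix $\ell$ and the initial state. A \textit{causal controller} assigns to each $\w\in\W_0(\ell)$ a locally integrable input $u_\w$ on $[0,\infty)$, and hence a trajectory $\x_\w$, subject to one requirement:
\begin{equation}
\w'=\w\text{ on a neighborhood of }\x_\w([0,t])\ \Longrightarrow\ u_{\w'}=u_\w\text{ a.e. on }[0,t].\label{eq:causal}
\end{equation}
In that event $\x_{\w'}=\x_\w$ on $[0,t]$, by uniqueness of solutions. The definition covers every deterministic feedback law whose closed loop has unique global solutions, whether adaptive, switching or infinite-dimensional. It also permits an ideal disturbance estimator, which returns $\w$ and all its derivatives at the current state and remembers them forever.

Let $\ell_n^*$ be the supremum of those $\ell$ for which, from each initial state, some causal controller keeps $\x_\w$ bounded for every $\w\in\W_0(\ell)$. The bound on the state may depend on $\w$.

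\section{Feedback control design}

The controller has the structure used by \citet{Hu2018}. Only its gains need to be chosen.

\subsection{The controller gain}

The Butterworth polynomial of degree $N$ is
\[
b_N(s)=\prod_{k=1}^N(s+e^{\ii\vartheta_k}),\qquad \vartheta_k=\frac{(2k-1-N)\pi}{2N}.
\]
It is Hurwitz, has positive coefficients, and satisfies $b_N(s)=s^Nb_N(1/s)$ and $|b_N(\ii\omega)|^2=1+\omega^{2N}$. Moreover,
\begin{equation}
\kappa^N\le b_N(1)\le\tfrac54\kappa^N.\label{eq:b1}
\end{equation}
To see this, write $\ln b_N(1)=\sum_kf(\vartheta_k)$ with $f(\theta)=\ln(2\cos(\theta/2))=\sum_{j\ge1}(-1)^{j+1}\cos(j\theta)/j$. On $[-\pi/2,\pi/2]$ the function $f$ has integral $2G$ and satisfies $-1/2\le f''<0$. The midpoint rule then gives $0\le\ln b_N(1)-2GN/\pi\le\pi^2/(48N)$.

Let $[\F\ \ 1]$ be the row of coefficients of $b_n$ in ascending order, so that $\A-\B\F$ is Hurwitz. With zero reference and desired error dynamics given by $\A-\B\F$, the least-squares control law is
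\begin{equation}
u=-\F\hat\x-\B^\top\Gamma\hat\w,\label{eq:law}
\end{equation}
where $\Gamma$ is the disturbance matrix of the observer.

\begin{lem}\label{lem:gain}
\textup{(Gain of the state feedback loop)} Let $u=-\F\x+\tilde u$, and regard $\w$ and $\tilde u$ as external inputs. The $H_\infty$ norm from $\w$ to $\z$ is at most $\gamma_n:=(n+1)^{3/2}\kappa^n$, and that from $\tilde u$ to $\z$ is at most $\sqrt{n+1}$.
\end{lem}
\begin{proof}
At $s=\ii\omega$ the equations are $\mathbf H\z=\w$ and $[\F\ \ 1]\z=\tilde u$, where $\mathbf H=[s\I-\A\ \ {-\B}]$. The tridiagonal Toeplitz matrix $\mathbf{HH}^*$ has least eigenvalue
\[
1+\omega^2-2|\omega|\cos\frac{\pi}{n+1}\ge\sin^2\frac{\pi}{n+1}\ge\frac4{(n+1)^2}.
\]
Hence $\mathbf H\z_0=\w$ for some $\z_0$ with $\|\z_0\|\le(n+1)\|\w\|/2$. The kernel of $\mathbf H$ is spanned by $\mathbf q=(1,s,\dots,s^n)$, so
\[
\z=\z_0+\frac{\mathbf q}{b_n(s)}\big(\tilde u-[\F\ \ 1]\z_0\big).
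\]
The claims follow from $\|\mathbf q\|\le\sqrt{n+1}\,|b_n(s)|$ and $\|[\F\ \ 1]\|\le b_n(1)\le\frac54\kappa^n$.
\end{proof}

\subsection{The observer gains}

The estimates are generated by the ESO
\begin{equation}
\dot{\hat\x}=\A\hat\x+\B u+\Gamma\hat\w+\LL_1(\y-\CC\hat\x),\qquad
\dot{\hat\w}=\LL_2(\y-\CC\hat\x).\label{eq:eso}
\end{equation}
In Case i), take $\Gamma=\I$, $\LL_1=\A+2\I$ and $\LL_2=\I$. In Case ii), take $\Gamma=\B$, and let $\LL=(\LL_1,\LL_2)\in\mathbb R^{n+1}$ list the non-leading coefficients of $b_{n+1}$ in descending order. In both cases the true mismatch may enter every state equation. Put $\tilde\x=\x-\hat\x$.

\begin{lem}\label{lem:obs}
\textup{(Gain of the observer)} The system from $(\w,\vv)$ to $(\tilde\x,\hat\w)$ is asymptotically stable. Its $H_\infty$ norm is at most $4$ in Case i) and at most $\gamma_{n+1}$ in Case ii).
\end{lem}
\begin{proof}
In Case i), all poles are at $-1$, and
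\[
\tilde\x=\frac{s(\w-\A\vv)-(2s+1)\vv}{(s+1)^2},\qquad
\hat\w=\frac{\w-\A\vv+s\vv}{(s+1)^2}.
\]
On the imaginary axis these two maps have norms at most $3$ and $2$.

In Case ii), the vector $\boldsymbol\eta=(\tilde\x,-\hat\w)$ obeys $\dot{\boldsymbol\eta}=(\bar\A-\LL\e_1^\top)\boldsymbol\eta+(\w,0)-\LL\vv$, where $\bar\A$ is the shift matrix of order $n+1$. Transposing this system and reversing the order of the coordinates gives the map from $\w$ to $\z$ in Lemma \ref{lem:gain}, with $n+1$ in place of $n$.
\end{proof}

\section{Closed-loop stability}

The stability theorem of \citet{Hu2018} takes boundedness of the control as a hypothesis. The following direct argument avoids that hypothesis.

\begin{thm}\label{thm:eso}
\textup{(Guaranteed tolerance)} Suppose that
\[
\ell<\frac{\kappa^{-n}}{(n+6)\sqrt{n+1}}\ \text{ in Case i)},\qquad
\ell<\frac{\kappa^{-2n}}{3(n+2)^2}\ \text{ in Case ii)}.
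\]
For every mismatch in $\W(\ell)$ and every initial condition, all signals of \eqref{eq:plant}, \eqref{eq:law} and \eqref{eq:eso} are bounded. If $c=0$, they converge to zero exponentially.
\end{thm}
\begin{proof}
The control is $u=-\F\x+\tilde u$ with $\tilde u=\F\tilde\x-\B^\top\Gamma\hat\w$, so $|\tilde u|\le\frac54\kappa^n\|(\tilde\x,\hat\w)\|$. By Lemmas \ref{lem:gain} and \ref{lem:obs}, the linear system from $(\w,\vv)$ to $\z$ is asymptotically stable. Its $H_\infty$ norm is at most
\[
\gamma_n+5\sqrt{n+1}\,\kappa^n=(n+6)\sqrt{n+1}\,\kappa^n
\quad\text{or}\quad
\gamma_n+\tfrac54\sqrt{n+1}\,\kappa^n\gamma_{n+1}\le3(n+2)^2\kappa^{2n},
\]
in Case i) or ii), respectively. Choose $\gamma$ above this norm with $\gamma\ell<1$. The bounded real lemma \citep{Zhou1996} gives $a>0$ and a positive definite quadratic form $V$ of the closed-loop state such that
\[
\dot V\le-aV-\|\z\|^2+\gamma^2\|(\w,\vv)\|^2\le-aV+\frac{\gamma^2c^2}{1-\gamma^2\ell^2}.
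\]
Both conclusions follow.
\end{proof}

No LTI controller improves on these tolerances by more than a polynomial factor.

\begin{thm}\label{thm:lti}
\textup{(Limit for LTI controllers)} Let $n\ge7$ and $\vv=\mathbf0$. Suppose that one proper, finite-dimensional LTI controller makes the closed loop asymptotically stable for every $\w=\Delta\z$, where $\Delta$ is a constant real matrix with $\|\Delta\|\le\ell$. Then
\[
\ell<2(N+1)\kappa^{-2N},
\]
where $N=\lfloor(n-5)/2\rfloor$ in Case i) and $N=n-3$ in Case ii).
\end{thm}
\begin{proof}
Assume $\ell>0$ and write $x_{n+1}=u$. Put $j=N+2$ in Case i) and $j=n$ in Case ii). Let $-Y$ be the nominal closed-loop transfer function from $w_j$ to $x_{j+1}$, and let $S=1-Y$. Both are proper and stable. For real $a_0,a_1$ with $a_0^2+a_1^2\le\ell^2$, consider the following rank-one mismatches and their scalar loop transfer functions:
\[
\begin{array}{lll}
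\w=\e_j(a_0x_1+a_1x_2), & (a_0+a_1s)s^{-j}S, & \text{in both cases};\\
\w=\e_j(a_0x_{n-1}+a_1x_n), & -(a_0+a_1s)s^{n-j-2}Y, & \text{in Case i)};\\
\w=(a_1\e_1+a_0\e_2)u, & -(a_0+a_1s)s^{n-2}Y, & \text{in Case ii)}.
\end{array}
\]
The last line holds because $s^nx_1=u+\sum_ks^{n-k}w_k$ and the controller sees only $x_1$.

None of these functions can equal $1$ at $s=\ii\omega$, since $\ii\omega$ would then be a closed-loop eigenvalue. The values $a_0+\ii\omega a_1$ cover the disk of radius $\ell\min\{1,|\omega|\}$. Therefore both $X(s)=S(s)$ and $X(s)=Y(1/s)$ satisfy
\[
|X(\ii\omega)|\le|\omega|^{N+1}/\ell\qquad\text{for }|\omega|\le1.
\]
Let $\Psi(s)=b_N(s)b_N(1/s)$, so that $|\Psi(\ii\omega)|=|\omega|^N+|\omega|^{-N}$. The rational function $X\Psi/s$ has no pole in the closed right half of the unit disk. Moving the path of integration from the semicircle to the diameter gives
\[
\Big|\int_{-\pi/2}^{\pi/2}(X\Psi)(e^{\ii\theta})\,d\theta\Big|\le\frac2\ell\int_0^1(1+\omega^{2N})\,d\omega\le\frac8{3\ell}.
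\]
Since $S+Y=1$ and $\Psi(e^{\ii\theta})=|b_N(e^{\ii\theta})|^2$ is even in $\theta$, the two integrals add up to $\int_{-\pi/2}^{\pi/2}|b_N(e^{\ii\theta})|^2d\theta$. This is at least half of the integral over the whole circle, because $b_N$ is Hurwitz. By Parseval's identity and the Cauchy--Schwarz inequality, it is thus at least $\pi b_N(1)^2/(N+1)$. Now \eqref{eq:b1} and $16/(3\pi)<2$ give the result.
\end{proof}

Theorem \ref{thm:lti} covers linear ESOs of every order. It does not extend to nonlinear controllers, because a switching controller can handle the linear mismatches used in its proof when $\ell$ is small enough to preserve controllability and observability. A bound for all controllers needs a different construction.

\section{Model mismatch design}

From here on $n$ is sufficiently large, and every asymptotic estimate depends on $n$ alone. Set
\begin{equation}
\begin{aligned}
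&h=\lceil n^{0.9}\rceil,\qquad m=n-h,\qquad j_2=\lfloor n/2\rfloor,\qquad j_1=j_2-h,\qquad \eps=\kappa^{-n}e^{4h},\\
&\delta=e^{-n^{0.1}},\qquad K=\delta^{-2},\qquad \tau=n^{0.4},\qquad T=n(1+\ln n).
\end{aligned}\label{eq:par}
\end{equation}
The indices $j_1$ and $j_2$ are called the \textit{channels}. If $d$ is one channel, $d'$ denotes the other.

\subsection{The mismatch form}

Let $r=\|(x_1,\dots,x_m)\|$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,5/4]$, equals $1$ on $[2,\infty)$, and satisfies $0\le\chi'\le2$. Given channels $d_i$ and signs $\sigma_i\in\{-1,0,1\}$, define
\begin{equation}
\w(\x)=\eps\Big(\sqrt{1+x_n^2}-1\Big)\e_1+\eps\sum_{i\ge1}\sigma_iK^i\chi(r/K^i)\,\e_{d_i}.\label{eq:hard}
\end{equation}
The $i$th summand is called \textit{step} $i$. The sum is locally finite and vanishes near $r=0$. Step $i$ varies only where $K^i<r<2K^i$, and these regions are disjoint. Hence $\w\in\W_0(3\eps)$.

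Each step pushes on the middle of the chain, and removing its effect requires an excursion about $\kappa^n$ times larger than the push. That excursion reaches further steps whose signs are still unknown. A controller could try to learn the signs in advance by making very brief excursions. The first term of \eqref{eq:hard} prevents this, because it accumulates $|x_n|$ in $x_1$. Specifically, $w_1\ge0$ and $\dot x_1=x_2+w_1$ imply
\begin{equation}
\int_Iw_1\,dt\le(2+|I|)\max_Ir\label{eq:odo}
\end{equation}
on every compact time interval $I$.

\begin{lem}\label{lem:dwell}
\textup{(No brief first excursion)} Let $\w$ have the form \eqref{eq:hard}, let $\x(0)=\e_{j_1}$, and let $u$ be locally integrable. If $R\ge1$ and $r$ first equals $3R$ at time $t^*$, then $t^*$ lies in an interval of length $\delta$ on which $r\ge2R$.
\end{lem}
\begin{proof}
Suppose not. Since $r(0)=1$, the maximal interval containing $t^*$ on which $r\ge2R$ is some $[t_a,t_b]$ with $t_b-t_a<\delta$ and $r(t_a)=r(t_b)=2R$. Let $\rho=\max_{[0,t_b]}r\ge3R$. This maximum is attained at a time $t'\in[t^*,t_b]$.

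We first bound $x_{m+1}$. Put $\lambda=\eps^{1/(h-1)}$, so that $e^{-0.6n^{0.1}}\le\lambda\le1$. The states $x_m,\dots,x_n$ vanish at $t=0$ and receive no mismatch. Extended by zero to $t<0$, the function $x_m$ is therefore $C^h$, with $x_m^{(h)}=x_n$. Take $t\le t_b$. From \eqref{eq:odo} and $w_1\ge\eps(|x_n|-1)$,
\[
\int_{t-\lambda}^t|x_n|\le1+3\rho/\eps\le4\rho/\eps.
\]
Let $Q$ be the Taylor polynomial of $x_m$ at $t$ of degree $h-1$. On $[t-\lambda,t]$ we have $|x_m-Q|\le\lambda^{h-1}\cdot4\rho/\eps=4\rho$, and so $|Q|\le5\rho$. Markov's inequality states that $\max|Q'|\le2(\deg Q)^2\lambda^{-1}\max|Q|$ on an interval of length $\lambda$. Thus $|x_{m+1}(t)|=|Q'(t)|\le10h^2\rho/\lambda$.

Where $r\le\rho$, the steps have total norm at most $2\eps\rho\le\rho$. Hence $\|(\dot x_2,\dots,\dot x_m)\|\le12h^2\rho/\lambda$ on $[0,t_b]$.

The state $x_1$ may rise quickly, but $\dot x_1\ge-\rho$. It follows that $x_1(t_a)-\rho\delta\le x_1(t')\le x_1(t_b)+\rho\delta$. So $|x_1(t')|\le|x_1(t_c)|+\rho\delta$ for some $t_c\in\{t_a,t_b\}$, and
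\[
\rho=r(t')\le r(t_c)+13h^2\rho\delta/\lambda\le\big(\tfrac23+13h^2e^{-0.4n^{0.1}}\big)\rho<\rho,
\]
which is a contradiction.
\end{proof}

\subsection{Adjoint functions}

The effect of a step is measured by a linear functional of the state. Its coefficients are supplied by the next lemma, which is proved in \ref{app}.

\begin{lem}\label{lem:adj}
\textup{(Adjoint functions that separate the channels)} For each channel $d$ there are smooth real functions $p_j=p_j^{d}$, $0\le j\le m-1$, on $[0,T]$ with $\dot p_j=-p_{j-1}$ for $j\ge1$, such that:

1) $p_d\ge1$ on $[0,\tau+1]$, and $-e^{-n^{0.3}}\le p_d\le26n$ on $[0,T]$;

2) $|p_{d'}|\le e^{-n^{0.75}}$ on $[0,T]$;

3) $|p_0|,|p_1|,|p_{m-1}|\le\eps e^{-h}$ on $[0,T]$, and $|p_j(T)|\le\eps e^{-h}$ for all $j$.
\end{lem}

For a starting time $t_0$, let $\xi(t)=\sum_{j=1}^{m-1}p_j(t-t_0)x_j(t)$. Along any trajectory with mismatch \eqref{eq:hard}, the derivative telescopes to
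\begin{equation}
\dot\xi=p_dw_d+p_{d'}w_{d'}+\big(p_{m-1}x_m-p_0x_1+p_1w_1\big).\label{eq:xi}
\end{equation}
The input does not appear. By 1), a push in channel $d$ registers in $\xi$ even if it is delayed by up to $\tau$. By 2), pushes in the other channel barely register. By 3), $\xi$ must be almost zero at time $t_0+T$, and the bracket cannot bring it there unless $r$ becomes very large.

\section{Closed-loop instability}

\begin{thm}\label{thm:main}
\textup{(Limit for all causal controllers)} There is an $n_0$ such that the following holds for $n\ge n_0$ and $\ell\ge\kappa^{-n}e^{5n^{0.9}}$. For the initial state $\x(0)=\e_{j_1}$ and every causal controller, there is a mismatch $\w\in\W_0(\ell)$ whose closed-loop trajectory satisfies
\[
\max_{0\le s\le t}\|\x(s)\|\ge K^{\lfloor t/T\rfloor}\qquad\text{for all }t\ge0,
\]
where $j_1$, $K>1$ and $T$ are given by \eqref{eq:par}.
\end{thm}
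\begin{proof}
For large $n$ we have $3\eps\le\ell$, so every function \eqref{eq:hard} is admissible.

\textit{Choice of the steps.} Set $t_0=0$, $d_0=j_1$ and $\sigma_0=1$. Let $i\ge1$, and suppose that steps $1,\dots,i-1$ have been chosen. Run the controller on the plant containing only those steps, and let $t_i$ be the first time at which $r=K^i$. If there is no such time, omit step $i$ and all later steps, and set the corresponding times to $\infty$.

Call an index $k\ge1$ \textit{fast} if $t_{k+1}\le t_k+\tau<\infty$. Index $0$ is fast by convention. If $t_i<\infty$, it is now known whether $i-1$ is fast. Put $d_i=d_{i-1}'$ if it is, and $d_i=d_{i-1}$ otherwise. Then choose $\sigma_i\in\{-1,1\}$ so that
\begin{equation}
\sigma_i\sum_{j=1}^{m-1}p_j^{d_i}(0)\,x_j(t_i)\ge0.\label{eq:sign}
\end{equation}
Step $i$ and all later steps vanish on the open set $\{r<\frac54K^i\}$. By \eqref{eq:causal}, adding them leaves the trajectory on $[0,t_i]$ unchanged. The recursion therefore defines a single time-invariant $\w$, whose closed-loop trajectory has hitting times $t_i$ and satisfies \eqref{eq:sign}.

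\textit{Claim: if $i$ is fast, then some $k>i$ with $t_k\le t_i+T$ is fast.} Suppose not. Let $i+1,\dots,i+q$ be the indices $k>i$ with $t_k\le t_i+T$, where $q=0$ is allowed. None of them is fast. Consequently they all use channel $d_i'$, and $(q-1)\tau\le T$. With $J=T/\tau+2$, we have
\[
r<K^{i+q+1}\le K^{i+J}\quad\text{on }[0,t_i+T],
\]
and the steps beyond $i+q$ are inactive on this interval.

Form $\xi$ with channel $d_i$ and starting time $t_i$. Multiply \eqref{eq:xi} by $\sigma_i/(\eps K^i)$ and integrate over $[t_i,t_i+T]$. The resulting terms are estimated as follows.

(a) \textit{The initial value and step $i$.} For $i\ge1$, the initial value is nonnegative by \eqref{eq:sign}. Since $i$ is fast and $K>3$, the level $r=3K^i$ is first reached during $[t_i,t_i+\tau]$. By Lemma \ref{lem:dwell}, $\chi(r/K^i)=1$ on a subinterval of $[t_i,t_i+\tau+1]$ of length $\delta$. By property 1), the initial value and step $i$ together contribute at least $\delta-Te^{-n^{0.3}}$. For $i=0$ there is no step, and the initial value alone is $p_{j_1}(0)/\eps\ge\delta$.

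(b) \textit{Earlier steps.} Their heights sum to at most $2\eps K^{i-1}$. By 1) and 2), they contribute at most $52nT/K$ in absolute value.

(c) \textit{Later steps.} The active ones use the other channel, and their heights sum to at most $2\eps K^{i+J}$. By 2), they contribute at most $2TK^Je^{-n^{0.75}}$ in absolute value.

(d) \textit{The final value and the bracket in \eqref{eq:xi}.} By 3) and \eqref{eq:odo}, their absolute values sum to at most $(n+2T+2+T)K^Je^{-h}\le5TK^Je^{-h}$.

Combining (a)--(d) gives
\[
\delta\le Te^{-n^{0.3}}+52nT\delta^2+2TK^Je^{-n^{0.75}}+5TK^Je^{-h}.
\]
Here $\delta=e^{-n^{0.1}}$ and $K^J=\exp(O(n^{0.7}\ln n))$, so each term on the right is $o(\delta)$. This contradiction proves the claim.

Starting from index $0$, the claim yields fast indices $0=i_0<i_1<\cdots$ with $t_{i_k}\le kT$. Since $\|\x(t_{i_k})\|\ge K^{i_k}\ge K^k$, the theorem follows.
\end{proof}

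Theorems \ref{thm:eso} and \ref{thm:main} give, for $n\ge n_0$,
\[
\frac{\kappa^{-n}}{(n+6)\sqrt{n+1}}\le\ell_n^*\le\kappa^{-n}e^{5n^{0.9}},
\]
which proves \eqref{eq:main}. The same rate holds for every class between $\W_0(\ell)$ and $\W(\ell)$. Thus, with the full state measured,
\begin{itemize}
\item higher-order observers, adaptation and exact disturbance estimates cannot improve the exponent achieved by \eqref{eq:law} and \eqref{eq:eso}; and
\item time variation, input dependence and measurement mismatch of the same size do not worsen it.
\end{itemize}
The plants \eqref{eq:hard} look harmless under linearization. Each has the nominal linearization at the origin, and at every other state its Jacobian pair is at distance at least $\sin(\pi/(n+1))-3\eps$ from uncontrollability.

\section{Numerical examples}

Theorem \ref{thm:main} is asymptotic. Its proof requires a very large $n_0$, which has not been optimized. Theorems \ref{thm:eso} and \ref{thm:lti} are explicit, and Table \ref{tab} evaluates their formulas. For example, with fifteen integrators and one noise-free sensor at $x_1$, every LTI controller fails to stabilize the plant for some constant linear mismatch of norm at most $2.2\times10^{-5}$. The distance to uncontrollability is about $0.195$.

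\begin{table}[h]
\centering
\caption{Tolerance guaranteed for the ESO design (rounded down) and upper bound for all LTI controllers (rounded up).}\label{tab}
\begin{tabular}{cccccc}
\hline
 & & \multicolumn{2}{c}{Case i)} & \multicolumn{2}{c}{Case ii)}\\
$n$ & $\sin\frac{\pi}{n+1}$ & ESO & LTI bound & ESO & LTI bound\\
\hline
15 & 0.195 & $1.8\times10^{-6}$ & $3.6\times10^{-2}$ & $2.9\times10^{-11}$ & $2.2\times10^{-5}$\\
25 & 0.121 & $2.9\times10^{-9}$ & $1.9\times10^{-4}$ & $9.9\times10^{-17}$ & $3.4\times10^{-10}$\\
35 & 0.087 & $5.5\times10^{-12}$ & $8.1\times10^{-7}$ & $4.5\times10^{-22}$ & $4.1\times10^{-15}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

For a chain of $n$ unit-gain integrators with measured state, deterministic feedback can tolerate unstructured Lipschitz mismatch only up to size $\kappa^{-n+o(n)}$, and a basic ESO design attains this rate. An exponentially better guarantee therefore needs additional knowledge of the mismatch, such as linearity or triangular structure.

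Two questions remain open. The first is whether the factor $e^{5n^{0.9}}$ can be replaced by a polynomial. The second concerns a single sensor at $x_1$, where the rate is $\kappa^{-2n}$ for LTI controllers. For arbitrary causal controllers, the present results only place it between $\kappa^{-2n}$ and $\kappa^{-n}$.

\appendix
\section{Derivation of the adjoint functions}\label{app}

Let $M=\lfloor n/2\rfloor-2h$, so that $j_1=M+h$ and $j_2=M+2h$. With $\vartheta_k$ the angles of $b_{2M}$, define
\[
\psi(s)=s^{-M}b_{2M}(s)=\prod_{k=1}^M(s+s^{-1}+2\cos\vartheta_k),\qquad \beta=\psi(1)\ge\kappa^{n-4h-1}.
\]
This Laurent polynomial has nonnegative coefficients and satisfies $\psi(1/s)=\psi(s)$. For $\nu\in\mathbb Z$ and $t\ge0$, let
\[
g_\nu(t)=\int_{-\pi/2}^{\pi/2}s^\nu\psi(s)e^{-st}\,d\theta,\qquad s=e^{\ii\theta}.
\]
These functions are real, and $\dot g_\nu=-g_{\nu+1}$.

\textit{Estimates for $\nu\ne0$.} For $\nu\ge1$, the substitution $\theta\to-\theta$ shows that $g_{\pm\nu}(t)$ is the integral of $s^\nu\psi(s)\exp(-ts^{\pm1})/(\ii s)$ along the right unit semicircle. The exponential has modulus at most $1$ in the right half-plane. Move the path to the right semicircle of radius $\alpha\in(0,1)$, joined to $\pm\ii$ along the imaginary axis. Since $|b_{2M}|\le\sqrt2$ on those segments,
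\[
|g_{\pm\nu}(t)|\le\pi\alpha^\nu\psi(\alpha)+2\sqrt2\int_\alpha^1\omega^{\nu-M-1}d\omega.
\]
For $\nu>M$, let $\alpha\to0$. For $\nu\le M$, take $\alpha=e^{-\mu}$ with $\mu=\nu/M$, and use $\psi(e^{-\mu})\le\beta\cosh^M\mu\le\beta e^{M\mu^2/2}$. This gives, for all $t\ge0$,
\begin{align}
|g_\nu(t)|&\le3, && |\nu|>M,\label{eq:far}\\
|g_\nu(t)|&\le\pi\beta e^{-\nu^2/(2M)}+3e^{|\nu|}, && 1\le|\nu|\le M.\label{eq:mid}
\end{align}

\textit{Estimate at time $T$.} On $|\theta|\le\pi/2$, the function
\[
\phi(\theta):=\psi(e^{\ii\theta})=\prod_{k=1}^{2M}2\cos\frac{\theta-\vartheta_k}2
\]
is positive and even, and $(\ln\phi)''\le-M/2$. Also $\phi(\pi/2)=\sqrt2$, and
\[
-(\ln\phi)'(\pi/2)=\frac12\sum_{k=1}^{2M}\cot\frac{(2k-1)\pi}{8M}\le\frac{4M}\pi\big(1+\ln(2M)\big)\le\frac{2T}\pi.
\]
Concavity and the inequality $\cos\theta\ge1-2|\theta|/\pi$ give $\phi(\theta)\le\sqrt2\,e^{T\cos\theta}$. Hence
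\begin{equation}
|g_\nu(T)|\le\sqrt2\,\pi<5\qquad\text{for every }\nu.\label{eq:end}
\end{equation}

\textit{Estimates for $\nu=0$.} The bound on $(\ln\phi)''$ gives $\phi(\theta)\le\beta e^{-M\theta^2/4}$. Let $\bar t=\min\{t,M/2\}$. Then $e^{-t\cos\theta}\le e^{-\bar t+\bar t\theta^2/2}$, so
\begin{equation}
|g_0(t)|\le\pi\beta e^{-\min\{t,M/2\}}.\label{eq:g0up}
\end{equation}
Now let $0\le t\le n^{0.45}$, and write
\[
e^tg_0(t)=\int_{-\pi/2}^{\pi/2}\phi(\theta)e^{t(1-\cos\theta)}\cos(t\sin\theta)\,d\theta.
\]
For $|\theta|\le n^{-0.45}$ the integrand is at least $\phi/2$. For $|\theta|\le1/n$ we have $\phi\ge\beta/2$, because $\phi$ is a combination of $\cos(k\theta)$, $0\le k\le M$, with nonnegative coefficients summing to $\beta$. The range $|\theta|\le n^{-0.45}$ therefore contributes at least $\beta/(2n)$. On the remaining range, $t\le M/4$ shows that the integrand has modulus at most $\beta e^{-M\theta^2/8}\le\beta e^{-M/(8n^{0.9})}=o(\beta/n)$. Thus
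\begin{equation}
g_0(t)\ge\frac\beta{4n}e^{-t}\qquad\text{for }0\le t\le n^{0.45}.\label{eq:g0low}
\end{equation}

\textit{Removing the initial decay.} Let $D=\lceil2\tau+2\rceil$ and $P(t)=\sum_{k=0}^Dt^k/k!$. The quantity $e^{-t}P(t)$ is the probability that a Poisson variable of mean $t$ is at most $D$. It lies between $1-t/(D+1)$ and $1$, and so is at least $1/2$ on $[0,\tau+1]$. Using generalized binomial coefficients, define
\[
\tilde g_\nu=\sum_{k=0}^D(-1)^k\binom\nu kP^{(k)}g_{\nu-k},\qquad p_j=\frac{8n}\beta\,\tilde g_{d-j}.
\]
Pascal's rule and $P^{(D+1)}=0$ give $\dot{\tilde g}_\nu=-\tilde g_{\nu+1}$, that is, $\dot p_j=-p_{j-1}$. For $|\nu|\le n$ and $t\le T$, we have $|\binom\nu k|\le n^k$ and $0\le P^{(k)}(t)\le(1+T)^D$. Since $D=O(n^{0.4})$, it follows that
\begin{equation}
|p_j(t)|\le\frac{e^{\sqrt n}}\beta\max_{0\le k\le D}|g_{d-j-k}(t)|.\label{eq:pj}
\end{equation}

\textit{Property 1).} Here $p_d=8nPg_0/\beta$. By \eqref{eq:g0up} and \eqref{eq:g0low}, $0\le p_d\le8\pi n<26n$ on $[0,n^{0.45}]$, and $p_d\ge1$ on $[0,\tau+1]$. On $[n^{0.45},T]$, \eqref{eq:g0up} gives $|p_d|\le26n(1+T)^De^{-n^{0.45}}\le e^{-n^{0.3}}$.

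\textit{Property 2).} For $j=d'$, the indices in \eqref{eq:pj} have modulus between $h/2$ and $2h\le M$. By \eqref{eq:mid},
\[
|p_{d'}|\le e^{\sqrt n}\big(\pi e^{-n^{0.8}/4}+3e^{2h}/\beta\big)\le e^{-n^{0.75}}.
\]

\textit{Property 3).} For $j\in\{0,1\}$, the indices in \eqref{eq:pj} are at least $M+h-1-D>M$. For $j=m-1$, they are at most $M+2h-m+1<-M$, since $2M\le n-4h$. So \eqref{eq:far} applies to these three functions, and \eqref{eq:end} applies to every $p_j(T)$. Each quantity in 3) is therefore at most
\[
5e^{\sqrt n}/\beta\le5e^{\sqrt n}\kappa^{4h+1-n}\le\kappa^{-n}e^{3h}=\eps e^{-h},
\]
where $4\ln\kappa<3$ was used. This proves Lemma \ref{lem:adj}.\qed

\end{document}
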